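\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ga}{G_{\alpha}}
\newcommand{\Ra}{R_{\alpha}}
\newcommand{\Va}{V_{\alpha}}
\newcommand{\gi}{\tilde g}
\newcommand{\ea}[1]{e^{-\alpha #1}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}

\newtheorem{teo}{Theorem}[section]
\newtheorem{cor}[teo]{Corollary}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{remarks}[teo]{Remarks}

\title{A short proof of a verification theorem for optimal stopping\\ of Markov processes with positive jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a real valued c\`adl\`ag strong Markov process without negative jumps, to be stopped so as to maximize a discounted non-negative reward. Crocce and Mordecki gave conditions, in terms of the Green kernel, under which it is optimal to stop on entering a half-line $[x^*,\infty)$, together with a formula for the value function. We deduce their theorem in two short steps from one identity, Dynkin's formula for the resolvent, which we also prove. The argument needs no excessive functions, optional sampling, localization or first-passage distributions. As an application of the same identity, we verify the hypotheses of the theorem for the reward $x^+$ and an Ornstein-Uhlenbeck process driven by a Brownian motion and positive exponential jumps.
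\end{abstract}

\section{Introduction}

In an optimal stopping problem (OSP) one watches a process $X$ and must decide, from the path seen so far, when to cash a reward that depends on the current state. For a reward $g\colon\R\to[0,\infty)$, a discount rate $\alpha>0$ and a starting point $x$, the unknowns are the value function $\Va$ and a stopping time $\tau^*$ such that
\begin{equation}\label{eq:osp}
\Va(x)=\sup_\tau \E_x\left(\ea{\tau}g(X_\tau)\right)=\E_x\left(\ea{\tau^*}g(X_{\tau^*})\right),
\end{equation}
the supremum being over all stopping times. The general theory is presented by \citet{shiryaev} and \citet{ps}. Explicit solutions were found, among others, by \citet{taylor} for diffusions and by \citet{mordecki} for L\'evy processes.

The \emph{representation approach} of \citet{salminen} and \citet{ms} seeks $\Va$ as an integral of a kernel over the stopping region. Within this approach, \citet[Theorem 2.2]{cm} proved a verification theorem for Markov processes with only positive jumps; see also \citet[Theorem 5.3]{tesis}.\footnote{Statements of papers available on arXiv are numbered as they are there.} The process may jump over the threshold $x^*$, and yet the candidate value function has to be matched with the reward at the single point $x^*$.

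Their proof has three parts. A factorization of the Green kernel, obtained by convolution with a first-passage distribution, shows that the candidate equals $g$ above $x^*$ (their Lemmas 3.1 and 3.2). The characterization of $\Va$ as the least $\alpha$-excessive majorant of $g$, due to \citet{dynkin63}, shows that the candidate is an upper bound. An invariance property of the Green kernel at hitting times shows that the bound is attained (their Lemmas 3.3 and 3.4).

In the present paper the four lemmas and Dynkin's characterization are replaced by one identity for the resolvent $\Ra$:
\begin{equation}\label{eq:tail}
\E_x\left(\ea{\tau}\Ra h(X_\tau)\right)=\E_x\left(\int_\tau^\infty \ea{t}h(X_t)\,dt\right).
\end{equation}
On the right, $\tau$ appears only as a limit of integration, so stopping times can be compared path by path. By hypothesis the reward equals a resolvent $\Ra f$ above $x^*$, and we cut $f$ in two at $x^*$. The first step applies \eqref{eq:tail} to the lower piece and shows that it contributes nothing above $x^*$. The second applies \eqref{eq:tail} to the upper piece and gives an inequality for every $\tau$, which is an equality for the threshold rule. In particular we never have to pass from an inequality at fixed times to one at stopping times, which is what the theory of excessive functions is used for.

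The ingredients have precedents. Identity \eqref{eq:tail} is Dynkin's formula \citep[Theorem 5.1]{dynkin65}. \citet{cm} record it among their preliminaries, and their Lemma 3.3 is a special case of it. Restarting the process at $x^*$ to deal with the lower piece of $f$ is the idea behind their Lemma 3.2, and it also occurs in \citet[proof of Proposition 2.15]{cst}, in a setting with duality assumptions. \citet[Lemmas 2.1, 2.2 and Theorem 2.3]{ccms} start from Dynkin's formula to obtain an analogous theorem for continuous Feller processes in $\R^d$. \citet[Theorem 2.2]{bdo} derive the upper bound from that formula, as we do; they assume that the candidate majorizes $g$ everywhere, and prove attainment by localization, using quasi-left-continuity and a uniform integrability hypothesis. Our contribution is a simplification: the whole theorem of Crocce and Mordecki follows from \eqref{eq:tail} with no other lemma, no passage to the limit and no added hypothesis.

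Section \ref{section:2} fixes the setting and states the theorem, and Section \ref{section:proof} proves it. In Section \ref{section:application} we return to the Ornstein-Uhlenbeck example of \citet{cm} and prove the conditions that were checked there numerically.

\section{Preliminaries and main result}\label{section:2}

Throughout, $X=\{X_t\colon t\geq0\}$ is a real valued, time-homogeneous, non-terminating strong Markov process with c\`adl\`ag paths, which starts from $x$ under $\P_x$. Its filtration $\{\F_t\}$ is right-continuous and complete, so entrance times of Borel sets are stopping times \citep[IV.50]{dm}. With $P_sh(x)=\E_x h(X_s)$, the strong Markov property says that
\begin{equation}\label{eq:smp}
\E_x\left(h(X_{\tau+s})\mid\F_\tau\right)=P_sh(X_\tau)\quad\text{on }\{\tau<\infty\}
\end{equation}
for every stopping time $\tau$, every $s\geq0$ and every Borel function $h\geq0$. We say that $X$ has \emph{positive jumps} if, almost surely under each $\P_x$, we have $X_t\geq X_{t-}$ for all $t>0$. Any quantity carrying the factor $\ea{\tau}$ is set to zero on $\{\tau=\infty\}$; the other usual convention is covered in Remarks \ref{rem}.

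The Green kernel and the resolvent are
\[
\Ga(x,H)=\int_0^\infty\ea{t}\P_x(X_t\in H)\,dt,
\qquad
\Ra h(x)=\int_\R h(y)\Ga(x,dy).
\]
If $h\geq0$ or $\Ra|h|(x)<\infty$, Fubini's theorem gives
\[
\Ra h(x)=\int_0^\infty\ea{t}P_th(x)\,dt=\E_x\left(\int_0^\infty\ea{t}h(X_t)\,dt\right).
\]
The measure $\Ga(x,\cdot)$ may have an atom at $x^*$. The symbol $\int_{x^*}^\infty$ denotes the integral over a set $S$ that may be either $[x^*,\infty)$ or $(x^*,\infty)$, provided that the same choice is made everywhere.

\subsection{Main results}

\begin{teo}[Crocce and Mordecki]\label{teo:main}
Let $X$ have positive jumps, let $g\geq0$ be a Borel function and let $\alpha>0$. Let $f\colon\R\to\R$ be a Borel function with $\Ra|f|<\infty$ everywhere, and let $\gi\colon\R\to\R$ and $x^*\in\R$ satisfy
\begin{itemize}
\item[\rm(i)] $\gi(x)=\int_\R f(y)\Ga(x,dy)$ for all $x$;
\item[\rm(ii)] $\gi(x^*)=\int_{x^*}^\infty f(y)\Ga(x^*,dy)$;
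\item[\rm(iii)] $f(x)\geq0$ for $x\geq x^*$;
\item[\rm(iv)] $\int_{x^*}^\infty f(y)\Ga(x,dy)\geq g(x)$ for $x<x^*$;
\item[\rm(v)] $g(x)=\gi(x)$ for $x\geq x^*$.
\end{itemize}
Then, for every $x\in\R$, problem \eqref{eq:osp} is solved by
\begin{equation}\label{eq:solution}
\tau^*=\inf\{t\geq0\colon X_t\geq x^*\},
\qquad
\Va(x)=\int_{x^*}^\infty f(y)\Ga(x,dy).
\end{equation}
\end{teo}

The condition $\Ra|f|<\infty$ only says that the Lebesgue integral in (i) exists and is finite. The original statement also assumes that $g$ is continuous and $X$ is quasi-left-continuous, and we need neither.

In the arXiv version of \citet{cm}, condition (iv) is printed with the range $x\geq x^*$. This is a misprint: their proof, their formula (11) and their Corollary 2.3 all use $x\leq x^*$. The printed conditions would be met by $f=\gi=0$, $x^*=0$ and $g(x)=\max(-x,0)$, whose value function is not zero.

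A natural choice of $f$ comes from the generator. We write $f=-A_\alpha g$, where $A_\alpha$ is the extended generator of the process killed at rate $\alpha$, when
\begin{equation}\label{eq:martingale}
\ea{t}g(X_t)-g(X_0)+\int_0^t\ea{s}f(X_s)\,ds
\end{equation}
is a martingale under every $\P_x$. We then recover Corollary 2.3 of \citet{cm}.

\begin{cor}\label{cor:main}
Let $X$ have positive jumps, let $g\geq0$ be a Borel function and let $f=-A_\alpha g$. Assume that $\Ra|f|(x)<\infty$ and $\lim_{t\to\infty}\E_x(\ea{t}g(X_t))=0$ for all $x$. If $x^*$ satisfies {\rm(ii)}, {\rm(iii)} and {\rm(iv)} with $\gi=g$, then \eqref{eq:solution} solves problem \eqref{eq:osp}.
\end{cor}

\section{Proofs}\label{section:proof}

The corollary reduces at once to the theorem.

\begin{proof}[Proof of Corollary \ref{cor:main}]
Take expectations in \eqref{eq:martingale} and let $t\to\infty$. Dominated convergence gives $g=\Ra f$, so (i) and (v) hold with $\gi=g$.
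\end{proof}

The only tool for the theorem is the following classical formula.

\begin{lem}[Dynkin's formula]\label{lem:tail}
If $h$ is a Borel function with $\Ra|h|<\infty$ everywhere, then \eqref{eq:tail} holds for every $x$ and every stopping time $\tau$.
\end{lem}

\begin{proof}
For $h\geq0$, the substitution $t=\tau+s$, Tonelli's theorem and \eqref{eq:smp} give
\begin{align*}
\E_x\left(\int_\tau^\infty\ea{t}h(X_t)\,dt\right)
&=\int_0^\infty\ea{s}\,\E_x\left(\ea{\tau}h(X_{\tau+s})\right)ds\\
&=\int_0^\infty\ea{s}\,\E_x\left(\ea{\tau}P_sh(X_\tau)\right)ds
=\E_x\left(\ea{\tau}\Ra h(X_\tau)\right).
\end{align*}
These quantities are at most $\Ra h(x)<\infty$, so the general case follows by writing $h=h^+-h^-$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:main}]
Put $f_1=f\ind{S}$, $f_0=f-f_1$, $U=\Ra f_1$ and $W=\Ra f_0$. Thus $U$ is the integral in \eqref{eq:solution}, $\gi=U+W$ by (i), and $W(x^*)=0$ by (ii).

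\emph{Step 1.} Let $x\geq x^*$ and $\rho=\inf\{t\geq0\colon X_t\leq x^*\}$. On $\{\rho<\infty\}$ we have $X_\rho=x^*$: right-continuity gives $X_\rho\leq x^*$, while $X_\rho\geq X_{\rho-}\geq x^*$ if $\rho>0$, and $X_\rho=x\geq x^*$ if $\rho=0$. Since $f_0(X_t)=0$ for $t<\rho$, formula \eqref{eq:tail} gives
\[
W(x)=\E_x\left(\int_\rho^\infty\ea{t}f_0(X_t)\,dt\right)=\E_x\left(\ea{\rho}\right)W(x^*)=0.
\]
Hence $U=g$ on $[x^*,\infty)$ by (v), and so $U\geq g$ on $\R$ by (iv).

\emph{Step 2.} By (iii), $f_1\geq0$. For any $x$ and any stopping time $\tau$, formula \eqref{eq:tail} therefore gives
\begin{equation}\label{eq:chain}
\E_x\left(\ea{\tau}g(X_\tau)\right)
\leq\E_x\left(\ea{\tau}U(X_\tau)\right)
=\E_x\left(\int_\tau^\infty\ea{t}f_1(X_t)\,dt\right)
\leq U(x).
\end{equation}
For $\tau=\tau^*$ both inequalities are equalities: the first because $X_{\tau^*}\geq x^*$ on $\{\tau^*<\infty\}$ by right-continuity, the second because $f_1(X_t)=0$ for $t<\tau^*$. Thus $\Va=U$ and $\tau^*$ is optimal.
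\end{proof}

\begin{remarks}\label{rem}
(a) The sign of the jumps is used only to get $X_\rho=x^*$. The law of the overshoot at $\tau^*$ plays no role, because $U=g$ wherever the process lands.

(b) Some authors, such as \citet{ms}, assign the reward $\limsup_{t\to\infty}\ea{t}g(X_t)$ on $\{\tau=\infty\}$. Under the hypotheses of the theorem, and for continuous $g$, this is almost surely zero, so the conventions agree. Indeed, for $\varepsilon>0$ let $\tau_n=\inf\{t\geq n\colon\ea{t}g(X_t)>\varepsilon\}$. By right-continuity and \eqref{eq:chain},
\[
\varepsilon\,\P_x(\tau_n<\infty)\leq\E_x\left(\int_n^\infty\ea{t}f_1(X_t)\,dt\right)\longrightarrow0\qquad(n\to\infty).
\]
\end{remarks}

\section{Application: an Ornstein-Uhlenbeck process with positive jumps}\label{section:application}

Let $dX_t=-\gamma X_{t-}\,dt+dL_t$ with $L_t=\sigma B_t+J_t$. Here $B$ is a Brownian motion, and $J$ is an independent compound Poisson process of rate $\lambda$ whose jumps are exponential with parameter $\beta$. Take
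\[
g(x)=x^+,\qquad \gi(x)=x,\qquad f(y)=(\alpha+\gamma)y-\lambda/\beta .
\]
For two sets of parameters, \citet{cm} solve (ii) numerically and read (iv) from a plot. Formula \eqref{eq:tail} allows us to verify the hypotheses without computing the Green kernel. That the optimal rule is of threshold type was already known \citep[see the discussion in][Section 3.1]{cst}. We exploit the single change of sign of $f$, as \citet[Theorem 3.3]{cm14} do for diffusions.

\begin{prop}
Let $\alpha,\beta,\gamma,\sigma>0$ and $\lambda\geq0$. The equation
\begin{equation}\label{eq:root}
x^*=\int_{x^*}^\infty f(y)\Ga(x^*,dy)
\end{equation}
has exactly one root, and with this root \eqref{eq:solution} solves the OSP with reward $x^+$.
\end{prop}

\begin{proof}
Under $\P_x$ we have $X_t=xe^{-\gamma t}+Y_t$, where $Y_t=\int_0^te^{-\gamma(t-s)}dL_s$ satisfies
\[
\E Y_t=\frac{\lambda}{\beta\gamma}\left(1-e^{-\gamma t}\right),\qquad\sup_t\E|Y_t|<\infty.
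\]
Integrating in $t$ gives $\Ra|f|<\infty$ and $\Ra f(x)=x$, which is (i). For $t>0$ the variable $Y_t$ has a strictly positive density, as it has an independent non-degenerate Gaussian summand. So $\Ga(x,\cdot)$ has no atoms and charges every non-empty open interval.

Equation \eqref{eq:root}, which is (ii), says that $F(x^*)=0$, where
\[
F(a)=\int_{-\infty}^af(y)\Ga(a,dy)
=\int_0^\infty\ea{t}\,\E\left(f(ae^{-\gamma t}+Y_t)\ind{\{Y_t<a(1-e^{-\gamma t})\}}\right)dt .
\]
By dominated convergence, $F$ is continuous and $F(a)/a\to1$ as $a\to\infty$. Also $F(a)<0$ for $a\leq c$, where $c\geq0$ is the zero of $f$. Hence a root exists, and any root $x^*$ exceeds $c$, which gives (iii) and (v).

Fix a root, and let $f_0$, $U$ and $W$ be as in the proof of Theorem \ref{teo:main}. Since $U\geq0$ and $U(x)=x-W(x)$, condition (iv) will follow from $W\leq0$. We have $W=0$ on $[x^*,\infty)$ by the computation in Step 1, which did not use (iv). For $c\leq z<x^*$, start from $x^*$ and let $\rho_z=\inf\{t\geq0\colon X_t\leq z\}$. This time is finite with positive probability, and then $X_{\rho_z}=z$. As $f_0(X_t)\geq0$ for $t<\rho_z$,
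\[
\E_{x^*}\left(\ea{\rho_z}\right)W(z)=\E_{x^*}\left(\int_{\rho_z}^\infty\ea{t}f_0(X_t)\,dt\right)\leq W(x^*)=0 .
\]
So $W\leq0$ on $[c,\infty)$. For $x<c$, let $\eta=\inf\{t\geq0\colon X_t\geq c\}$. As $f_0(X_t)\leq0$ for $t<\eta$,
\[
W(x)\leq\E_x\left(\int_\eta^\infty\ea{t}f_0(X_t)\,dt\right)=\E_x\left(\ea{\eta}W(X_\eta)\right)\leq0 .
\]
Theorem \ref{teo:main} thus applies to every root. Two roots $a<b$ would give the same value function, so that $\int_a^bf(y)\Ga(x,dy)=0$. This is impossible, because $f>0$ on $(a,b)$.
\end{proof}

\end{document}
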